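\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal{B}}

\title{Table for $k$: Proportional Clustering as a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The axioms mPJR and mPJR+ require a clustering to give every large, compact group of datapoints a number of nearby centers proportional to its size. One can efficiently find an outcome that satisfies both, and He, Vollen, and Elkind recently showed that mPJR+ can be audited efficiently. Neither result tells us how to search among proportional outcomes, for instance to repair a clustering that has failed its audit. We therefore ask how far the set of \emph{all} proportional outcomes is from being a matroid. We call a matroid a $\gamma$-\emph{envelope} of an axiom if every outcome satisfying the axiom is a basis, and every basis satisfies the axiom with distances relaxed by a factor of $\gamma$. We determine the best factor exactly: it is $5$ for mPJR and $11$ for mPJR+. Both lower bounds are unconditional and apply to arbitrary matroids. The $11$-envelope can be computed in polynomial time, and default coalitions give a faster construction with factor $13$ for both axioms. As a consequence, we can efficiently turn any clustering into an $11$-mPJR+ clustering using no more swaps than an optimal exact repair. We also obtain $11$-mPJR+ outcomes whose $k$-median or $k$-means cost is within a constant factor of that of the best mPJR+ outcome, and we can meet quotas on the centers whenever some mPJR+ outcome meets them.
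\end{abstract}

\section{Introduction}

In centroid-based clustering, a dataset is summarized by $k$ centers. The centers are usually chosen to minimize an aggregate cost, such as the sum of distances from datapoints to their nearest centers ($k$-median) or the sum of squared distances ($k$-means). When the datapoints stand for people and the centers for facilities or delegates, a low aggregate cost is not enough: a dense region containing half of the population may receive only a single center.

Proportional representation axioms rule out such outcomes. Proportionally Representative Fairness \citep{aziz}, also known as metric Proportional Justified Representation, or mPJR \citep{kp}, grants $\ell$ nearby centers to every cohesive group that makes up an $\ell/k$ fraction of the data. \citet{he} showed that mPJR is coNP-complete to verify. They proposed a strengthening, mPJR+, which is always satisfiable and can be verified in polynomial time. A practitioner can thus run her preferred algorithm and then check whether its output is proportional.

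Suppose, however, that the check fails. She could discard her solution and run a rule that guarantees mPJR+, but such a rule ignores the objective she cared about, as well as any centers already in operation. She would rather have a proportional outcome that is close to her current one, or one with low $k$-means cost, or one that respects quotas on the types of centers. All of these requests concern the set of proportional outcomes as a whole. This set is defined by exponentially many overlapping constraints, at all distance scales and all representation levels, and little is known about its structure.

The most convenient structure one could hope for is that of a matroid, since each of the tasks above has an efficient exact or constant-factor algorithm under a matroid constraint. Proportional outcomes do not form a matroid, even on the line. Accordingly, we look for a matroid that (1) has every proportional outcome as a basis, so that no good solution is lost, and (2) has only approximately proportional bases. We call such a matroid an \emph{envelope}. Is there always an envelope whose approximation factor is independent of the instance? If so, what is the best factor?

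\subsection{Our Contributions}

We measure approximation as \citet{he} do, by stretching the distance within which a group must find its centers, and we answer both questions for both axioms.

We first show that mPJR always has a $5$-envelope (Theorem~\ref{thm:five}). The envelope is described by a \emph{seating plan}: a list of at most $k$ sets of candidates, called seats, which must be occupied by distinct centers. An instance with nine points on the line shows that no matroid achieves a smaller factor (Theorem~\ref{thm:five-lower}).

Next, we turn to mPJR+. Under this axiom, a group loses its claim once the candidate it has gathered around is selected, so each constraint is a disjunction. We show how to resolve these disjunctions and compute an $11$-envelope in polynomial time (Theorem~\ref{thm:eleven}). The constant comes from several uses of the triangle inequality, and one might expect it to be loose. In fact it is optimal: we construct three mPJR+ outcomes such that every matroid containing them has a basis that fails $\gamma$-mPJR+ for any given $\gamma<11$ (Theorem~\ref{thm:eleven-lower}). We also give a faster construction, based on the default coalitions of \citet{he}, which has factor $13$ for both axioms (Proposition~\ref{prop:fast}).

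Finally, we return to the practitioner's requests (Section~\ref{sec:opt}). At the price of relaxing mPJR+ to $11$-mPJR+, we can match the optimal number of swaps in a repair, match the optimal opening cost, or meet quotas exactly. We can also approximate the best proportional $k$-median and $k$-means costs within constant factors. To our knowledge, these are the first such guarantees under an axiom that entitles larger groups to more centers. Some relaxation is unavoidable: matching the optimal opening cost is NP-hard at every factor below $5$.

\subsection{Related Work}

\paragraph{Proportionality in clustering.}
\citet{chen} introduced proportional fairness, which protects groups of $n/k$ datapoints that would all prefer some unopened center; see \citet{cookson} for recent bounds. Axioms that grant several centers to larger groups were proposed by \citet{aziz}, \citet{kalayci}, \citet{ebadian}, and \citet{kp}. The rules studied in these papers produce one proportional outcome, or a lottery over such outcomes. An envelope must instead contain all of them.

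\paragraph{Verification and reconfiguration.}
\citet{brill} defined PJR+ for approval ballots and verified it by submodular minimization. \citet{he} carried this axiom over to metric spaces, and introduced both its $\gamma$-approximate version and default coalitions. \citet{springham} replaced submodular minimization by a minimum cut, and we use a network of the same form as a subroutine. For approval ballots, \citet{dong} study whether proportional committees can be connected by swaps through approximately proportional ones. In our setting, envelopes provide such paths, with the minimum possible length.

\paragraph{Optimization under fairness constraints.}
Two earlier results are closest to ours. \citet{chen} round a linear program to obtain an approximately proportionally fair outcome whose $k$-median cost is at most $8$ times that of the best proportionally fair outcome. Building on \citet{mahabadi}, \citet{vakilian} reduce clustering under individual fairness \citep{jung} to clustering under a partition matroid, losing a factor of $3$ in fairness. Their reduction is essentially an envelope for individual fairness. In both cases, each constraint asks for a single center, so it suffices to keep a family of disjoint balls, chosen in order of radius as by \citet{plesnik}. Our constraints ask for up to $k$ centers, and our seats overlap. Serving a demand of $\ell$ by $\ell$ unit-demand sets, and reusing earlier sets that overlap, is an idea from fault-tolerant $k$-median \citep{hajiaghayi}. There the sets are cut out of one fractional solution, whereas ours must suit all proportional outcomes at once. We are not aware of earlier lower bounds for fairness axioms that hold against all matroids.

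\section{Preliminaries}

An instance $(N,M,k)$ consists of a multiset $N$ of $n$ \emph{agents} and a set $M$ of $m$ \emph{candidates} in a metric space with distance $d$, together with an integer $k\in[m]$. A \emph{selection} is a set $X\subseteq M$ of size $k$, and its elements are \emph{centers}. The \emph{quota} is $q=n/k$. We write $B(c,r)$ for the closed ball of radius $r$ around $c$, and charge constant time for evaluating a distance. For a nonempty group $S\subseteq N$, let
\[
A_r(S):=\{c\in M\mid d(i,c)\le r\text{ for some }i\in S\},
\qquad r(c,S):=\max_{i\in S}d(i,c).
\]
The group $S$ is \emph{$\ell$-cohesive at radius $r$} if at least $\ell$ candidates $c$ satisfy $r(c,S)\le r$.

\begin{definition}[$\gamma$-mPJR and $\gamma$-mPJR+]
Let $\gamma\ge1$. A selection $X$ satisfies
\begin{itemize}
\item \emph{$\gamma$-mPJR} if $|X\cap A_{\gamma r}(S)|\ge\ell$ whenever $\ell\in[k]$, $|S|\ge\ell q$, and $S$ is $\ell$-cohesive at radius~$r$;
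\item \emph{$\gamma$-mPJR+} if $|X\cap A_{\gamma\cdot r(c,S)}(S)|\ge\ell$ whenever $\ell\in[k]$, $|S|\ge\ell q$, and $c\in M\setminus X$.
\end{itemize}
We omit $\gamma$ when it equals $1$.
\end{definition}

We use two facts from \citet{he}: mPJR+ implies mPJR, and every instance has an mPJR+ selection.

\paragraph{Matroids.}
We identify a matroid with its family of bases. Thus, a nonempty family $\cB$ of selections is a \emph{matroid} if it has the \emph{exchange property}: for all $X,Y\in\cB$ and $x\in X\setminus Y$, there is a $y\in Y\setminus X$ with $(X\setminus\{x\})\cup\{y\}\in\cB$. Subsets of bases are called \emph{independent}. The \emph{rank function} $Z\mapsto\max_{X\in\cB}|X\cap Z|$ is submodular. Given polynomial-time independence tests, one can find a minimum-weight basis of a matroid, and a common basis of two matroids if one exists, in polynomial time \citep{schrijver}.

We can now define our main object.

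\begin{definition}[Envelope]
Fix an instance and let $\Pi$ be mPJR or mPJR+. A matroid $\cB$ is a \emph{$\gamma$-envelope of $\Pi$} if
\[
\{X\mid X\text{ satisfies }\Pi\}\ \subseteq\ \cB\ \subseteq\ \{X\mid X\text{ satisfies }\gamma\text{-}\Pi\}.
\]
\end{definition}

\section{The Optimal Envelope for mPJR}

In this section, we introduce the matroids used in all of our constructions (Section~\ref{sec:plans}). We then show that they achieve factor $5$ for mPJR (Section~\ref{sec:five}), and that no matroid does better (Section~\ref{sec:five-lower}).

\subsection{Seating Plans}\label{sec:plans}

\begin{definition}[Seating plan]
A \emph{seating plan} consists of a set $K\subseteq M$ of \emph{mandatory} candidates and a list $F_1,\dots,F_t$ of subsets of $M$, called \emph{seats}. A set may appear in the list several times, and each appearance counts as a separate seat. A selection $X$ \emph{fills} the plan if $K\subseteq X$ and there are distinct centers $x_1,\dots,x_t\in X$ with $x_j\in F_j$ for all $j\in[t]$.
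\end{definition}

\begin{lemma}\label{lem:matroid}
If some selection fills a plan, then $|K|\le k$, $t\le k$, and the selections that fill the plan form a matroid. Independence in this matroid can be tested by bipartite matching.
\end{lemma}
\begin{proof}
The two bounds hold because a selection has $k$ elements. Append $k-t$ seats equal to $M$; this does not change which selections fill the plan. The sets of candidates that can be matched to distinct seats containing them are the independent sets of a matroid, called a transversal matroid \citep{ef}. Here this matroid has rank $k$, and a selection fills the plan exactly when it is a basis containing $K$. These bases inherit the exchange property, since an element of $X\setminus Y$ is not in $K$ when $K\subseteq Y$. A set $I$ lies in such a basis if and only if $I\cup K$ can be matched to distinct seats.
\end{proof}

The next lemma connects seating plans to the counting conditions in our axioms. Part (a) lets us add a seat without knowing which centers occupy the earlier ones. Part (b) shows that a group is served by any seat that it touches.

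\begin{lemma}\label{lem:seats}
Consider a plan $(K;F_1,\dots,F_t)$ and a selection $X\supseteq K$.
\begin{enumerate}
\item[(a)] If $|X\cap F_j|>|\{h<j\mid F_h\cap F_j\ne\varnothing\}|$ for every $j\in[t]$, then $X$ fills the plan.
\item[(b)] If $X$ fills the plan, and $A_r(S)$ intersects at least $\ell$ seats of diameter at most $D$, then $|X\cap A_{r+D}(S)|\ge\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose $x_1,\dots,x_t$ in this order. An earlier center $x_h$ can lie in $F_j$ only if $F_h$ intersects $F_j$. Hence, when we reach $F_j$, some center in $X\cap F_j$ is still unused. For (b), each of the $\ell$ seats contains a point within distance $r$ of some agent in $S$, so its occupant is within distance $r+D$ of that agent. The occupants are distinct.
\end{proof}

\subsection{A Factor of 5 Suffices}\label{sec:five}

We go through the groups in order of radius, and give a group new seats only while it touches too few of the existing ones.

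\begin{theorem}\label{thm:five}
Every instance has a $5$-envelope of mPJR.
\end{theorem}
\begin{proof}
Call a triple $(r,\ell,S)$ a \emph{claim} if $r$ is an agent--candidate distance, $\ell\in[k]$, $|S|\ge\ell q$, and $S$ is $\ell$-cohesive at radius $r$. To establish $5$-mPJR it suffices to consider claims, since rounding a radius down to the nearest agent--candidate distance preserves cohesiveness.

Start with $K=\varnothing$ and no seats, and process the claims in non-decreasing order of $r$. For a claim $(r,\ell,S)$, append the seat $A_r(S)$ as long as fewer than $\ell$ seats intersect $A_r(S)$. This terminates because $A_r(S)$ is nonempty.

Let $X$ satisfy mPJR. A seat created for $(r,\ell,S)$ contains at least $\ell$ centers of $X$ and intersects fewer than $\ell$ earlier seats. By Lemma~\ref{lem:seats}(a), $X$ fills the plan. As an mPJR selection exists, Lemma~\ref{lem:matroid} shows that the plan defines a matroid.

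Conversely, let $X$ fill the plan, and consider the moment just after a claim $(r,\ell,S)$ was processed. At least $\ell$ seats intersect $A_r(S)$. Each has the form $A_{r'}(S')$, where $r'\le r$ and $S'\subseteq B(c',r')$ for some candidate $c'$. Such a seat lies in $B(c',2r')$, so its diameter is at most $4r$. Lemma~\ref{lem:seats}(b) gives $|X\cap A_{5r}(S)|\ge\ell$.
\end{proof}

\subsection{A Factor of 5 Is Necessary}\label{sec:five-lower}

Seating plans describe a special class of matroids. Nevertheless, three applications of the exchange property show that general matroids offer no improvement.

\begin{theorem}\label{thm:five-lower}
There is an instance on the real line with $n=9$ and $k=3$ that has no $\gamma$-envelope of mPJR for any $\gamma<5$.
\end{theorem}
\begin{proof}
The agents form three \emph{blocks}, $\{-1,0,1\}$, $\{3,4,5\}$, and $\{7,8,9\}$, so $q=3$. Let $M=\{-2,0,2,4,6,8,10,14\}$ and
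\[
X_1=\{2,6,14\},\qquad X_2=\{-2,6,10\},\qquad X_3=\{-2,2,10\}.
\]
We first check that these selections satisfy mPJR+, and hence mPJR. Let $c\in M$ and $|S|\ge3\ell$. Then $r=r(c,S)$ is a positive integer.
\begin{itemize}
\item Suppose $\ell=1$. If $r=1$, then $S$ is a block, and each $X_j$ has a center at distance $1$ from each block. If $r\ge2$, it suffices to note that only two agents are farther than $2$ from $X_j$.
\item Suppose $\ell\ge2$. Then $r\ge3$, and $S$ meets at least $\ell$ blocks. In $X_2$ and in $X_3$, each block has its own center within distance $3$ of all its members. In $X_1$, each of the centers $2$ and $6$ is within distance $3$ of all members of two blocks, so both lie in $A_r(S)$. If $\ell=3$, then $S=N$ and $r\ge5$, so $14\in A_r(S)$ as well.
\end{itemize}

Now let $\cB$ be a $\gamma$-envelope with $\gamma<5$. Each block is $1$-cohesive at radius $1$, so every basis has a center at distance less than $5$ from it. Hence a basis that avoids $\{0,4,8\}$ must intersect each of $\{-2,2\}$, $\{2,6\}$, and $\{6,10\}$.

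Exchanging $2\in X_1$ for an element of $X_2$ must therefore produce $Y=\{-2,6,14\}$. Exchanging $6\in X_1$ for an element of $X_3$ must produce $Y'=\{2,10,14\}$. Finally, exchanging $6\in Y$ for an element of $Y'$ produces either $\{-2,2,14\}$, which misses $\{6,10\}$, or $\{-2,10,14\}$, which misses $\{2,6\}$. This is a contradiction.
\end{proof}

\section{The Optimal Envelope for mPJR+}

Theorem~\ref{thm:five} has two shortcomings: its construction lists exponentially many claims, and it only protects $\ell$-cohesive groups. We now address both. We compute an $11$-envelope of mPJR+ in polynomial time (Section~\ref{sec:eleven}), show that this factor is optimal (Section~\ref{sec:eleven-lower}), and describe a faster alternative (Section~\ref{sec:fast}).

\subsection{A Polynomial-Time Envelope with Factor 11}\label{sec:eleven}

Consider a group $S\subseteq B(c,r)$ with $|S|\ge\ell q$. An mPJR+ selection either contains $c$ or has $\ell$ centers in $A_r(S)$, and different selections may take different options. We need a single requirement that all of them meet. Which requirement works depends on the supply of candidates near $S$.

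\begin{lemma}\label{lem:dichotomy}
Let $c\in M$, $\ell\in[k]$, and $S\subseteq B(c,r)\cap N$ with $|S|\ge\ell q$.
\begin{enumerate}
\item[(a)] If $|A_r(S)|<\ell$, then every mPJR+ selection contains $c$.
\item[(b)] If $|A_r(S)|\ge\ell$, then every mPJR+ selection has at least $\ell$ centers in $A_{3r}(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $r(c,S)\le r$, an mPJR+ selection that omits $c$ has at least $\ell$ centers in $A_r(S)$. This proves (a). For (b), each candidate in $A_r(S)$ is within distance $2r$ of $c$, and thus within distance $3r$ of every agent in $S$. So $S$ is $\ell$-cohesive at radius $3r$, and the statement follows because mPJR+ implies mPJR.
\end{proof}

Algorithm~\ref{alg:plan} applies this lemma whenever it finds a group that touches too few seats. We write $t_r(S)$ for the number of seats in the current plan that intersect $A_{3r}(S)$.

\begin{algorithm}[h]
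\caption{Computing an $11$-envelope of mPJR+}\label{alg:plan}
\KwIn{An instance $(N,M,k)$}
\KwOut{A seating plan}
Start with $K=\varnothing$ and no seats\;
\ForEach{pair $(c,r)$ with $c\in M$ and $r\in\{d(i,c)\mid i\in N\}$, in non-decreasing order of $r$}{
  \While{$c\notin K$ and some $S\subseteq B(c,r)\cap N$ satisfies $|S|\ge(t_r(S)+1)\cdot q$}{
    \eIf{$|A_r(S)|<t_r(S)+1$}{add $c$ to $K$\;}{append the seat $A_{3r}(S)$\;}
  }
}
\Return the plan\;
\end{algorithm}

\begin{theorem}\label{thm:eleven}
The selections that fill the plan returned by Algorithm~\ref{alg:plan} form an $11$-envelope of mPJR+. The algorithm runs in polynomial time, using at most $mn+2k$ minimum-cut computations.
\end{theorem}
\begin{proof}
Let $X$ satisfy mPJR+. We show that $X$ fills the plan at all times. Consider an iteration of the while loop and let $\ell=t_r(S)+1$. Note that $\ell\le k$, because $\ell q\le|S|\le n$. If $c$ is added to $K$, then $c\in X$ by Lemma~\ref{lem:dichotomy}(a). If a seat is appended, then it intersects exactly $\ell-1$ earlier seats, and by Lemma~\ref{lem:dichotomy}(b) it contains at least $\ell$ centers of $X$. Thus Lemma~\ref{lem:seats}(a) applies. Since an mPJR+ selection exists, Lemma~\ref{lem:matroid} shows that the body of the while loop is executed at most $2k$ times in total, and that the final plan defines a matroid.

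Conversely, let $X$ fill the final plan. Take $c\in M\setminus X$, $\ell\in[k]$, and a group $S$ with $|S|\ge\ell q$, and put $r=r(c,S)$. As $K\subseteq X$, the candidate $c$ never enters $K$. Hence, when the algorithm finishes with the pair $(c,r)$, we have
\[
\ell q\le|S|<(t_r(S)+1)\cdot q,
\]
so at least $\ell$ seats intersect $A_{3r}(S)$. Every seat present at that moment has the form $A_{3r'}(S')$, where $r'\le r$ and $S'\subseteq B(c',r')$ for some candidate $c'$. It lies in $B(c',4r')$, so its diameter is at most $8r$. By Lemma~\ref{lem:seats}(b), $|X\cap A_{11r}(S)|\ge\ell$.

It remains to implement the loop condition. Following the approach of \citet{springham}, we build a network with an arc of capacity $k$ from the source to each agent in $N'=B(c,r)\cap N$, and an arc of capacity $n$ from each seat to the sink. An arc of infinite capacity joins agent $i$ to each seat that intersects $A_{3r}(\{i\})$. Among the cuts whose source side contains exactly the agents in $S$, the cheapest has capacity $k(|N'|-|S|)+n\cdot t_r(S)$. The loop condition asks for a set $S$ with $k|S|-n\cdot t_r(S)\ge n$. Such a set exists if and only if a minimum cut has capacity at most $k|N'|-n$, and in that case the cut provides one. The condition is evaluated at most $mn+2k$ times.
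\end{proof}

\begin{remark}\label{rem:rich}
The factor improves when candidates are plentiful. Suppose that, for some $\beta\ge1$, every group $S$ as in Lemma~\ref{lem:dichotomy} is $\ell$-cohesive at radius $\beta r$. Replacing $3r$ by $\beta r$ throughout gives seats of diameter at most $2(\beta+1)r$, and hence a $(3\beta+2)$-envelope. If the agents are distinct points, $N\subseteq M$, and $k\le n$, then the members of $S$ are themselves at least $\ell$ candidates, so $\beta=2$ and the factor is $8$. If we allow co-located candidates and every location has $k$ copies, then $\beta=1$ and the factor is $5$.
\end{remark}

\subsection{A Factor of 11 Is Necessary}\label{sec:eleven-lower}

The analysis above pays $3r$ to reach a seat and $8r$ to cross it. No part of this cost can be saved, even with arbitrary matroids and unlimited computation.

\begin{theorem}\label{thm:eleven-lower}
There is an instance that has no $\gamma$-envelope of mPJR+ for any $\gamma<11$.
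\end{theorem}

The proof is in Appendix~\ref{app:lower}; we describe the idea here. The instance has many groups, each gathered around an \emph{anchor} candidate. One mPJR+ selection omits all anchors. By the exchange property, every basis must then serve all of these groups, even if it contains their anchors. Two further mPJR+ selections contain all anchors, which allows them to serve each group from three times its radius. In the first, neighboring groups save centers by sharing them. The second avoids the shared centers altogether.

A matroid that contains both has bases with almost no centers in the region that two neighboring groups can both reach. We enforce this with auxiliary groups of half the radius. Submodularity of the rank function then implies that \emph{no} basis can save many centers by sharing, which contradicts the presence of the first selection.

\subsection{A Faster Construction via Default Coalitions}\label{sec:fast}

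We can avoid minimum cuts by using the default coalitions of \citet{he}. For $c\in M$ and $\ell\in[k]$, let $r_{c,\ell}$ be the smallest radius at which a ball around $c$ contains at least $\ell q$ agents. The \emph{default coalition} is $N_{c,\ell}=B(c,r_{c,\ell})\cap N$. The resulting construction also works for mPJR, although that axiom is hard to verify exactly.

\begin{proposition}\label{prop:fast}
Seating plans for a $13$-envelope of mPJR and a $13$-envelope of mPJR+ can be computed in time $O(mn\log n+m^2\log m+mk^2)$. Each seat is the set of candidates in a ball.
\end{proposition}
\begin{proof}
Let $\rho_{c,\ell}$ be the smallest radius at which a ball around $c$ contains at least $\ell$ candidates, and let $s_{c,\ell}=\max\{r_{c,\ell},\rho_{c,\ell}/2\}$. Process the pairs $(c,\ell)$ in non-decreasing order of $s=s_{c,\ell}$. Call an existing seat $M\cap B(c',4s')$ \emph{close} if $d(c,c')\le4s+4s'$. As long as fewer than $\ell$ seats are close, append the seat $M\cap B(c,4s)$. For mPJR we take $K=\varnothing$. For mPJR+ we take
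\[
K=\{c\in M\mid \rho_{c,\ell}>2r_{c,\ell}\text{ for some }\ell\in[k]\}.
\]

The coalition $N_{c,\ell}$ lies in $B(c,s)$, and $B(c,2s)$ contains at least $\ell$ candidates. So $N_{c,\ell}$ is $\ell$-cohesive at radius $3s$, and every mPJR selection has at least $\ell$ centers in $A_{3s}(N_{c,\ell})\subseteq B(c,4s)$. A new seat intersects only close seats, so the counting condition of Lemma~\ref{lem:seats}(a) holds. Moreover, if an mPJR+ selection omits $c$, then for every $\ell$ it has at least $\ell$ centers in $A_{r_{c,\ell}}(N_{c,\ell})\subseteq B(c,2r_{c,\ell})$, so $c\notin K$. Thus every selection satisfying the relevant axiom fills the plan, and Lemma~\ref{lem:matroid} applies.

Conversely, let $X$ fill the plan. Just after $(c,\ell)$ is processed, at least $\ell$ seats are close, and each of them lies in $B(c,12s_{c,\ell})$. So $X$ has at least $\ell$ centers in this ball. Let $|S|\ge\ell q$. For mPJR, suppose that $S$ is $\ell$-cohesive at radius $r$, and pick $c$ with $r(c,S)\le r$. Then $r_{c,\ell}\le r$ and $\rho_{c,\ell}\le2r$. For mPJR+, take $c\notin X$ and $r=r(c,S)$. Then $c\notin K$, so $s_{c,\ell}=r_{c,\ell}$. In both cases $s_{c,\ell}\le r$, so $X$ has $\ell$ centers within distance $13r$ of every agent in $S$.

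Sorting the agents and candidates by distance from each $c$, and then sorting the $mk$ pairs, takes time $O(mn\log n+m^2\log m)$. Since there are never more than $k$ seats, each pair is processed in time $O(k)$.
\end{proof}

\begin{remark}
These plans are described by at most $k$ balls and $k$ mandatory candidates. Once a plan is published, any selection can be audited with $k^2$ distance evaluations and one bipartite matching, without access to the agents. Rejection proves that the axiom is violated, and acceptance proves that it holds with factor $13$.
\end{remark}

\section{From Auditing to Optimization}\label{sec:opt}

An envelope contains every proportional selection, and in particular the best one for any objective. Hence a single envelope, computed without reference to an objective, lets us apply known algorithms for matroid constraints.

We use two results on minimizing $\operatorname{cost}_p(X)=\sum_{i\in N}\min_{x\in X}d(i,x)^p$ over the independent sets of a matroid. This problem has a polynomial-time $7.081$-approximation for $p=1$ \citep[Theorem~1.4]{kls}, and a polynomial-time $16^p$-approximation for every $p\ge1$ \citep[Result~2]{vakilian}.

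\begin{corollary}\label{cor:opt}
Let $\mathcal P$ be the set of mPJR+ selections. For each of the following goals, an $11$-mPJR+ selection $X$ that achieves it can be found in polynomial time.
\begin{enumerate}
\item[(a)] \emph{Opening costs.} Given $w\colon M\to\mathbb Q$, ensure $\sum_{x\in X}w(x)\le\min_{Y\in\mathcal P}\sum_{y\in Y}w(y)$.
\item[(b)] \emph{Repair.} Given a selection $X_0$, ensure $|X\setminus X_0|\le\min_{Y\in\mathcal P}|Y\setminus X_0|$.
\item[(c)] \emph{$k$-median.} Ensure $\operatorname{cost}_1(X)\le7.081\cdot\min_{Y\in\mathcal P}\operatorname{cost}_1(Y)$.
\item[(d)] \emph{$k$-means.} Ensure $\operatorname{cost}_2(X)\le256\cdot\min_{Y\in\mathcal P}\operatorname{cost}_2(Y)$.
\item[(e)] \emph{Quotas.} Given a partition of $M$ into types and a required number of centers of each type, meet all requirements exactly, provided that some $Y\in\mathcal P$ does.
\end{enumerate}
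The same holds with mPJR in place of mPJR+ and $13$ in place of $11$.
\end{corollary}
\begin{proof}
Compute an envelope $\cB\supseteq\mathcal P$ by Theorem~\ref{thm:eleven} or Proposition~\ref{prop:fast}. It has a polynomial-time independence test by Lemma~\ref{lem:matroid}. For (a), find a minimum-weight basis. Part (b) is the case where $w$ is $0$ on $X_0$ and $1$ elsewhere. For (c) and (d), run the cited algorithms and extend the resulting independent set to a basis, which does not increase the cost. For (e), the selections that meet the requirements form a partition matroid, and we find a common basis with $\cB$.
\end{proof}

Envelopes also allow a gradual transition from one proportional outcome to another.

\begin{corollary}
Any two mPJR+ selections $X$ and $Y$ are connected by a sequence of exactly $|X\setminus Y|$ swaps along which every selection satisfies $11$-mPJR+. For mPJR, the same holds with factor~$5$.
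\end{corollary}
\begin{proof}
Apply the exchange property of the envelope repeatedly. Each application replaces a center outside $Y$ by a center in $Y$.
\end{proof}

It is natural to ask whether other methods could avoid the relaxation in Corollary~\ref{cor:opt}. For opening costs they cannot, as we show in Appendix~\ref{app:hard} by a reduction from \textsc{Vertex Cover}.

\begin{proposition}\label{prop:hard}
Let $1\le\gamma<5$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $\gamma$-mPJR+ selection whose opening cost is at most that of the cheapest mPJR+ selection.
\end{proposition}

\section{Discussion}

\paragraph{Why the two axioms have different factors.}
Attaching each claim to an unselected candidate is what makes mPJR+ efficiently verifiable. It also means that selecting one candidate can cancel a claim to many centers. A matroid cannot reproduce this effect, because an exchange alters the number of centers in any region by at most one. An envelope must therefore either make the candidate mandatory or honor the claim in every basis. Honoring it in a way that suits all mPJR+ selections can triple the radius, which turns $3\cdot1+2=5$ into $3\cdot3+2=11$.

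\paragraph{Limitations and future directions.}
Our factors are optimal for envelopes, but an algorithm designed for a single objective may do better. For opening costs under mPJR+, the best polynomial-time factor lies between $5$ and $11$, assuming $\mathrm P\ne\mathrm{NP}$. For mPJR, we do not know whether a $5$-envelope can be computed efficiently; our polynomial-time construction gives $13$. The instance in Theorem~\ref{thm:eleven-lower} uses a graph metric in which agents are not candidates, so the optimal factors for mPJR+ in Euclidean space and for $M=N$ remain open (see Remark~\ref{rem:rich}). Finally, all of our bounds concern the worst case, and we have not evaluated the algorithms on data. The audits of \citet{he} offer a direct way to measure how proportional their outputs are in practice.

\begin{thebibliography}{99}\small

\bibitem[Aziz et~al.(2024)]{aziz}
H.~Aziz, B.~E. Lee, S.~Morota Chu, and J.~Vollen. Proportionally representative clustering. In \emph{WINE}, 2024.

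\bibitem[Brill and Peters(2023)]{brill}
M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. In \emph{EC}, 2023.

\bibitem[Chen et~al.(2019)]{chen}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{ICML}, 2019.

\bibitem[Cookson et~al.(2026)]{cookson}
B.~Cookson, E.~Deltl, and Y.~Oh. Improved lower bounds for proportionally fair clustering. arXiv:2606.07285, 2026.

\bibitem[Dong et~al.(2025)]{dong}
C.~Dong, F.~Frank, J.~Peters, and W.~Suksompong. Reconfiguring proportional committees. Preprint, 2025.

\bibitem[Ebadian and Micha(2025)]{ebadian}
S.~Ebadian and E.~Micha. Boosting sortition via proportional representation. In \emph{AAMAS}, 2025.

\bibitem[Edmonds and Fulkerson(1965)]{ef}
J.~Edmonds and D.~R. Fulkerson. Transversals and matroid partition. \emph{Journal of Research of the National Bureau of Standards}, 69B:147--153, 1965.

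\bibitem[Garey et~al.(1976)]{gjs}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem[Hajiaghayi et~al.(2016)]{hajiaghayi}
M.~Hajiaghayi, W.~Hu, J.~Li, S.~Li, and B.~Saha. A constant factor approximation algorithm for fault-tolerant $k$-median. \emph{ACM Transactions on Algorithms}, 12(3), 2016.

\bibitem[He et~al.(2026)]{he}
Y.~He, J.~Vollen, and E.~Elkind. Check, please: Verifiably fair clustering. arXiv:2605.12317, 2026.

\bibitem[Jung et~al.(2020)]{jung}
C.~Jung, S.~Kannan, and N.~Lutz. Service in your neighborhood: Fairness in center location. In \emph{FORC}, 2020.

\bibitem[Kalayci et~al.(2024)]{kalayci}
Y.~H. Kalayci, D.~Kempe, and V.~Kher. Proportional representation in metric spaces and low-distortion committee selection. In \emph{AAAI}, 2024.

\bibitem[Kellerhals and Peters(2024)]{kp}
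L.~Kellerhals and J.~Peters. Proportional fairness in clustering: A social choice perspective. In \emph{NeurIPS}, 2024.

\bibitem[Krishnaswamy et~al.(2018)]{kls}
R.~Krishnaswamy, S.~Li, and S.~Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In \emph{STOC}, 2018. Numbering as in arXiv:1711.01323.

\bibitem[Mahabadi and Vakilian(2020)]{mahabadi}
S.~Mahabadi and A.~Vakilian. Individual fairness for $k$-clustering. In \emph{ICML}, 2020.

\bibitem[Plesn\'{\i}k(1987)]{plesnik}
J.~Plesn\'{\i}k. A heuristic for the $p$-center problem in graphs. \emph{Discrete Applied Mathematics}, 17(3):263--268, 1987.

\bibitem[Schrijver(2003)]{schrijver}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Springham(2026)]{springham}
D.~Springham. Faster verification of PJR$^+$ via mincuts. arXiv:2609.20579, 2026.

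\bibitem[Vakilian and Yal\c{c}{\i}ner(2022)]{vakilian}
A.~Vakilian and M.~Yal\c{c}{\i}ner. Improved approximation algorithms for individually fair clustering. In \emph{AISTATS}, 2022. Numbering as in arXiv:2106.14043.

\end{thebibliography}

\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item \textbf{Appendix~\ref{app:lower}} proves Theorem~\ref{thm:eleven-lower}. It builds the instance, exhibits three mPJR+ selections, and shows that no envelope with factor below $11$ contains all three.
\item \textbf{Appendix~\ref{app:hard}} proves Proposition~\ref{prop:hard}.
\end{itemize}

\section{The Lower Bound for mPJR+}\label{app:lower}

\subsection{The Instance}

Let $L=60$. The instance has seven \emph{gadgets}, each with two \emph{sides}. A side $\sigma$ has $2L$ \emph{main} agents and $L$ \emph{auxiliary} agents, which form the groups
\[
S^\sigma=\{a^\sigma_s,b^\sigma_s\mid s\in[L]\}
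\qquad\text{and}\qquad
G^\sigma=\{g^\sigma_s\mid s\in[L]\},
\]
respectively. We set $k=n=42L$, so $q=1$. The metric is the shortest-path distance in the following weighted bipartite graph between candidates and agents.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Scope & Candidates & Neighbors (edge length)\\
\midrule
each agent $i$ & a \emph{personal} candidate $f_i$ & $i$ ($2$ if $i$ is main, $1$ if auxiliary)\\
\midrule
each side $\sigma$ & an \emph{anchor} $c^\sigma$ & all of $S^\sigma$ ($2$)\\
 & an \emph{anchor} $\bar c^{\,\sigma}$ & all of $G^\sigma$ ($1$)\\
 & a set $U^\sigma$ of size $2L-2$ & all of $a^\sigma_1,\dots,a^\sigma_L$ ($6$)\\
 & $v^\sigma_s$ for $s\in[L]$, forming $V^\sigma$ & $a^\sigma_s$ ($6$) and $g^\sigma_s$ ($3$)\\
 & $w^\sigma_s$ for $s\in[L]$, forming $W^\sigma$ & $b^\sigma_s$ ($6$) and $g^\sigma_s$ ($3$)\\
\midrule
each gadget $\{\sigma,\tau\}$ & $h_s$ for $s\in[L]$, forming $H$ & $b^\sigma_s$ ($6$) and $b^\tau_s$ ($6$)\\
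\midrule
global & a set $R$ of size $6L$ & all main agents ($10$)\\
 & a set $P$ of size $15L-28$ & all agents ($22$)\\
\bottomrule
\end{tabular}
\end{center}

A path between two agents splits into two-edge steps through candidates. Inspecting these steps gives the following distances.
\begin{itemize}
\item Within a side, two main agents are at distance $4$, and two auxiliary agents are at distance $2$. A main and an auxiliary agent are at distance $9$ if they have the same index $s$, and $11$ otherwise.
\item Agents on opposite sides $\sigma,\tau$ of a gadget are at distance at least $12$. The distances from $b^\tau_s$, $a^\tau_s$, and $g^\tau_s$ to the nearest member of $S^\sigma$ are $12$, $16$, and $21$, respectively.
\item Agents in different gadgets are at distance at least $20$, and at least $29$ if one of them is auxiliary.
\end{itemize}
The distance from an agent $i$ to a candidate $z$ is the minimum, over neighbors $j$ of $z$, of $d(i,j)$ plus the length of the edge $jz$. This yields three facts about a gadget with sides $\sigma,\tau$.
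\begin{enumerate}
\item[(F1)] Apart from personal candidates, the candidates at distance less than $11$ from $G^\sigma$ are $\bar c^{\,\sigma}$ and the members of $V^\sigma\cup W^\sigma$.
\item[(F2)] Apart from personal candidates, the candidates at distance less than $22$ from $S^\sigma$ are the three anchors $c^\sigma,\bar c^{\,\sigma},c^\tau$ and the members of
\[
E^\sigma:=R\cup H\cup W^\sigma\cup W^\tau\cup V^\sigma\cup U^\sigma.
\]
In particular, $\bar c^{\,\tau}$ and the members of $V^\tau\cup U^\tau\cup P$ are at distance exactly $22$.
\item[(F3)] Every candidate of the gadget is at distance at least $22$ from every agent of another gadget.
\end{enumerate}

\subsection{Three Proportional Selections}

We define the following sets, taking the indicated candidates in all seven gadgets.
\begin{itemize}
\item $X_0$ consists of the personal candidates.
\item $X_1$ consists of the anchors, the sets $V^\sigma$, the sets $H$, and $R\cup P$.
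\item $X_2$ consists of the anchors, the sets $W^\sigma$, and the sets $U^\sigma$.
\end{itemize}
Their sizes are $42L$, $28+14L+7L+6L+(15L-28)$, and $14(2+L+2L-2)$. All three equal $k$.

\begin{lemma}\label{lem:three}
The selections $X_0$, $X_1$, and $X_2$ satisfy mPJR+.
\end{lemma}
\begin{proof}
Let $z$ be an unselected candidate, let $S$ be a nonempty group, and put $r=r(z,S)$. Since $q=1$, we must find $|S|$ centers in $A_r(S)$. It suffices to assign distinct centers to the agents in $S$, each within distance $r$ of its agent.

In $X_0$, assign $f_i$ to each agent $i$. This works because no candidate is closer to $i$ than $f_i$. Now consider $X_1$ and $X_2$. Both contain all anchors, and each agent has an anchor among its nearest candidates. We may therefore assume that $|S|\ge2$.

\medskip\noindent\emph{Case 1: $r<10$.}
The candidate $z$ is neither an anchor nor a member of $R\cup P$. There are three possibilities.
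\begin{itemize}
\item The candidate $z$ lies in $U^\sigma$ or is the personal candidate of an agent in $S^\sigma$. Then $S\subseteq S^\sigma$ and $r=6$. In $X_1$, assign $v^\sigma_s$ to $a^\sigma_s$ and $h_s$ to $b^\sigma_s$. In $X_2$, assign distinct members of $U^\sigma$ to the agents $a^\sigma_s$, and assign $w^\sigma_s$ to $b^\sigma_s$.
\item We have $z=h_s$. Then $S=\{b^\sigma_s,b^\tau_s\}$ and $r=6$, and we assign $c^\sigma$ and $c^\tau$.
\item The candidate $z$ lies in $V^\sigma\cup W^\sigma$ or is the personal candidate of an agent in $G^\sigma$. Then $r\ge3$, and $S$ consists of members of $G^\sigma$ and at most one member of $S^\sigma$. Assign $c^\sigma$ to the latter. To $g^\sigma_s$, assign $v^\sigma_s$ in $X_1$ and $w^\sigma_s$ in $X_2$.
\end{itemize}

\noindent\emph{Case 2: $r\ge10$ and the selection is $X_2$.}
On each side $\sigma$, assign $w^\sigma_s$ to $g^\sigma_s$, and assign the $2L$ centers in $U^\sigma\cup\{c^\sigma,\bar c^{\,\sigma}\}$ to the $2L$ main agents. All these distances are at most $10$.

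\medskip\noindent\emph{Case 3: $10\le r<22$ and the selection is $X_1$.}
Since $R\cup P\subseteq X_1$, the candidate $z$ belongs to a gadget. By (F3), $S$ lies in this gadget, so $|S|\le6L=|R|$. If $S$ contains a main agent, then $R\subseteq A_r(S)$, and we are done. Otherwise, assign $v^\sigma_s$ to each $g^\sigma_s\in S$.

\medskip\noindent\emph{Case 4: $r\ge22$ and the selection is $X_1$.}
We assign centers to all $k$ agents. Each $g^\sigma_s$ receives $v^\sigma_s$. In each gadget, the agents $b^\sigma_s$ of one side receive the centers $h_s$. On each side, $a^\sigma_1$ and $a^\sigma_2$ receive the two anchors. The remaining agents are all main agents, and they receive the remaining centers, which form $R\cup P$. All these distances are at most $22$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eleven-lower}}

\begin{proof}
Suppose that $\cB$ is a $\gamma$-envelope of mPJR+ with $\gamma<11$. By Lemma~\ref{lem:three}, it contains $X_0$, $X_1$, and $X_2$.

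\medskip\noindent\emph{Step 1: selecting an anchor does not cancel its group's claim.}
Let $(z,S)$ be $(c^\sigma,S^\sigma)$ or $(\bar c^{\,\sigma},G^\sigma)$, and let $A=A_{\gamma\cdot r(z,S)}(S)$. We claim that
\begin{equation}\label{eq:served}
|X\cap A|\ge|S|\qquad\text{for every }X\in\cB.
\end{equation}
If $z\notin X$, this follows from $\gamma$-mPJR+. If $z\in X$, then $z\in X\setminus X_0$, so the exchange property gives a basis $X'=(X\setminus\{z\})\cup\{y\}$ that omits $z$. Hence $|X'\cap A|\ge|S|$. Since $z\in A$, we have $|X\cap A|\ge|X'\cap A|$, which proves the claim.

\medskip\noindent\emph{Step 2: a supermodular function.}
Let $\cB'$ consist of the bases in $\cB$ that contain all anchors and no personal candidate. This family contains $X_1$ and $X_2$. It is a matroid, because an exchange between two of its members never removes an anchor or adds a personal candidate. For $Y\subseteq M$, define
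\[
p(Y):=\min_{X\in\cB'}|X\cap Y|.
\]
This equals $k$ minus the rank of $M\setminus Y$ in $\cB'$. By submodularity of the rank function,
\begin{equation}\label{eq:super}
p(Y)+p(Y')\le p(Y\cup Y')+p(Y\cap Y')\qquad\text{for all }Y,Y'\subseteq M.
\end{equation}
Recall that $r(\bar c^{\,\sigma},G^\sigma)=1$ and $r(c^\sigma,S^\sigma)=2$. Combining \eqref{eq:served} with (F1) and (F2), we obtain for every side $\sigma$ that
\begin{equation}\label{eq:demands}
p(V^\sigma\cup W^\sigma)\ge L-1
\qquad\text{and}\qquad
p(E^\sigma)\ge2L-3.
\end{equation}

\noindent\emph{Step 3: the two sides of a gadget gain little by sharing.}
Fix a gadget with sides $\sigma,\tau$, and let
\[
Z=E^\sigma\cap E^\tau=R\cup H\cup W^\sigma\cup W^\tau,
\qquad
Q=V^\sigma\cup W^\sigma\cup V^\tau\cup W^\tau.
\]
The first bound in \eqref{eq:demands}, applied to both sides, gives $p(Q)\ge2L-2$. The selection $X_1$ avoids $Z\cap Q=W^\sigma\cup W^\tau$, so $p(Z\cap Q)=0$. The selection $X_2$ meets $Z\cup Q$ exactly in $W^\sigma\cup W^\tau$, so $p(Z\cup Q)\le2L$. By \eqref{eq:super}, $p(Z)\le2$. Applying \eqref{eq:super} again, together with the second bound in \eqref{eq:demands}, we get
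\[
p(E^\sigma\cup E^\tau)\ge p(E^\sigma)+p(E^\tau)-p(Z)\ge4L-8.
\]

\noindent\emph{Step 4: counting over all gadgets.}
The sets $E^\sigma\cup E^\tau$ of different gadgets intersect exactly in $R$, and $p(R)=0$ because $X_2$ avoids $R$. Let $E$ be the union of these seven sets. Six applications of \eqref{eq:super} give $p(E)\ge7(4L-8)=28L-56$. On the other hand, $X_1\cap E$ consists of the sets $V^\sigma$, the sets $H$, and $R$. Therefore
\[
28L-56\le p(E)\le|X_1\cap E|=14L+7L+6L=27L.
\]
This means that $L\le56$, contradicting $L=60$.
\end{proof}

\section{Hardness of Minimizing Opening Costs}\label{app:hard}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Finding a minimum vertex cover is NP-hard in simple graphs of maximum degree $3$ \citep{gjs}. Let $(V,E)$ be such a graph, without isolated vertices, and set $k=|E|$.

Create a candidate $x_v$ of cost $1$ for each vertex $v$. For each edge $e=uv$, create a group $S_e$ of five agents and a candidate $c_e$ of cost $|V|+1$, joined to these agents by edges of length $1$. Two of the five agents are \emph{ports}: one is joined to $x_u$ and the other to $x_v$, again by edges of length $1$. Finally, add $k$ \emph{free} candidates of cost $0$, each joined to every agent by an edge of length $5$. We use the shortest-path metric. Then $q=5$, and all agent--candidate distances are odd. Each agent in $S_e$ is within distance $3$ of both $x_u$ and $x_v$, and at distance at least $5$ from every other vertex candidate and every free candidate.

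Let $C$ be a minimum vertex cover. Each $v\in C$ has a \emph{private} edge, covered by $v$ alone, so $|C|\le k$. Let $X$ consist of $\{x_v\mid v\in C\}$ and $k-|C|$ free candidates. We show that $X$ satisfies mPJR+. Let $z\notin X$, $|S|\ge5\ell$, and $r=r(z,S)$. Note that $S$ meets at least $\ell$ of the groups $S_e$.
\begin{itemize}
\item Suppose $r\ge5$. For each $v\in C$, assign $x_v$ to the group of one private edge of $v$, and assign the selected free candidates to the remaining groups. Each group now has its own center within distance $5$ of all its members.
\item Suppose $r\le3$ and $z=x_v$. At most three agents are at distance $1$ from $z$, so $r=3$. The set $S$ meets only groups of edges incident to $v$. Since $v\notin C$, the other endpoints of these edges are distinct members of $C$, and they provide $\ell$ centers in $A_3(S)$.
\item Suppose $r\le3$ and $z=c_e$. The ball $B(z,3)$ contains $S_e$ and at most four other agents, so $\ell=1$ and $S$ meets $S_e$. Let $v\in C$ be an endpoint of $e$. If $r=3$, then $x_v\in A_r(S)$. If $r=1$, then $S=S_e$ contains both ports, and again $x_v\in A_r(S)$.
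\end{itemize}
Thus the cheapest mPJR+ selection costs at most $|C|$.

Now let $Y$ be a $\gamma$-mPJR+ selection of cost at most $|C|$, where $\gamma<5$. It contains no candidate $c_e$. For each edge $e=uv$ we have $r(c_e,S_e)=1$, so $Y$ has a center at distance less than $5$ from $S_e$. This center must be $x_u$ or $x_v$. Hence $\{v\mid x_v\in Y\}$ is a vertex cover of size at most $|C|$. An algorithm as in the statement would therefore find a minimum vertex cover in polynomial time.
\end{proof}

\end{document}
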